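# LOWER BOUNDS ON THE SDR GAP OF ROBUST MULTICAST BEAMFORMING FOR EVERY UNCERTAINTY SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider max-min-fair multicast beamforming with $M$ secondary users, $N\ge2$ antennas and robust interference temperature constraints. We ask whether some shape of the primary users' uncertainty sets makes the semidefinite relaxation (SDR) accurate for all secondary channels. Suppose that the interference constraints make the total power limit redundant. We show that the SDR is exact for all two-user channels only when $N=2$ and the constraints reduce to two perfectly known channels. For $N\ge3$, a topological obstruction forces a two-user gap of at least $8-4\sqrt3$, whatever the uncertainty sets are. As $M\to\infty$, the worst-case gap of every such system exceeds $0.538M$, and for $N=2$ the best possible constant is exactly $3\sqrt3/(4\pi\ln2)$. Under an arbitrary power limit, the gap lies asymptotically between $0.413M$ and $(1-c_N)M$, with $c_N>0$. The last bound shows that the complex plank theorem for equal widths is not asymptotically sharp in any fixed dimension.

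*Index Terms*— multicast, robust beamforming, semidefinite relaxation (SDR), uncertainty set, John ellipsoid, plank theorem.

## 1. INTRODUCTION

A secondary base station that shares spectrum with primary users (PUs) must limit its interference to them without knowing their channels exactly. The worst-case robust design imposes an interference temperature (IT) constraint for every channel in an uncertainty set. For ball-shaped sets, Wu, Yue, So and Ma [1] bounded the loss of the semidefinite relaxation (SDR) by a factor $O(MN\log J)$, where $M$, $N$ and $J$ count the secondary users (SUs), antennas and PUs. They attributed the factor $N$ to the dimension of the uncertainty set.

The ball is only a modeling choice. Other estimators and quantizers give ellipsoids, boxes, angular sectors or finite lists. If the uncertainty set causes the loss, it is natural to ask whether a different set can remove it. We therefore fix arbitrary uncertainty sets and study the largest SDR gap over all SU channels.

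Earlier results cover particular constraints. For a total power constraint alone, Luo *et al.* [2] proved a gap of at most $8M$ and gave examples with a gap linear in $M$. Rank reduction [3] shows that two SUs and two constraints always give an exact SDR, and [4] gives a tightness test for individual instances with few constraints. These results do not rule out a well-chosen infinite family of constraints.

The closest work on arbitrary families is that of Arias *et al.* [5] on the 2-summing property; see [6] for recent work. In our terms, that property is exactness of the SDR for the *sum* of the signal-to-noise ratios (SNRs). It holds for a continuum of sets when $N=2$ and for some sets when $N=3$, and it fails for large $N$. The max-min objective turns out to be more rigid.

When the power limit is redundant, we determine all uncertainty sets with an exact two-user SDR, and give an explicit two-user gap for every set with $N\ge3$. We then show, for any power limit, that every set has a gap linear in $M$. Its slope is determined within a factor $2.42$ in general, and within $1.86$ when the power limit is redundant. Finally, we improve Ball's complex plank theorem [7] in fixed dimension, which gives a strictly smaller upper bound whenever $M>N$.

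Section 2 formulates the problem. Section 3 states and proves the bounds, Section 4 evaluates them, and Section 5 concludes.

We write $(\cdot)^H$ for the Hermitian transpose, $\|\cdot\|$ for the Euclidean norm, $\succeq$ for the semidefinite order and $\mathrm i$ for $\sqrt{-1}$. A set is *circled* if it is invariant under multiplication by unit scalars.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1. Problem Formulation

SU $i$ has a known channel $h_i\in\mathbb C^N\setminus\{0\}$, normalized by its noise level. The channel of PU $j$ lies in a compact set $\mathcal U_j$, and its IT tolerance is $\eta_j>0$. Put $\mathcal G=\bigcup_j\eta_j^{-1/2}\mathcal U_j$. For a power limit $P$, the feasible covariances and beamformers are

$$\mathcal W=\{W\succeq0:\ \mathrm{Tr}(W)\le P,\ \ g^HWg\le1\ \ \forall g\in\mathcal G\},\qquad \mathcal B=\{w:ww^H\in\mathcal W\}.$$

The design problem and its SDR have the values

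$$v_{\rm BF}=\max_{w\in\mathcal B}\min_i|h_i^Hw|^2,\qquad v_{\rm SDR}=\max_{W\in\mathcal W}\min_i h_i^HWh_i .$$

When the $\mathcal U_j$ are balls, these are Problems (3) and (5) of [1]. Our object is the *gap*

$$\Gamma_M=\Gamma_M(\mathcal G,P)=\sup_{h_1,\dots,h_M}v_{\rm SDR}/v_{\rm BF}.$$

We call the system *interference-limited* if the power constraint in $\mathcal W$ is redundant. Then $\mathcal G$ spans $\mathbb C^N$, and we may take $P=\infty$. This happens in [1] whenever $P\ge N\eta_j/\delta_j^2$ for some ball of radius $\delta_j$. Per-antenna power limits can be included in $\mathcal G$.

### 2.2. The John Position and Planar Reduction Techniques

In an interference-limited system, $\Gamma_M$ is unchanged by linear changes of coordinates. Moreover, $\mathcal B$ determines $\mathcal W$, since $UU^H\in\mathcal W$ exactly when $U$ maps the unit ball into $\mathcal B$. Choose coordinates in which $I$ maximizes the determinant over $\mathcal W$. John's optimality condition and Carathéodory's theorem give

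$$I=\sum_{l=1}^Lc_l\,g_lg_l^H,\qquad g_l\in\mathcal G,\quad\|g_l\|=1,\quad c_l>0,\quad L\le N^2. \tag{1}$$

In particular, $\sum_lc_l=N$.

For any system, suppose that $U\in\mathbb C^{N\times2}$ and $T\in\mathbb C^{2\times N}$ satisfy $UU^H\in\mathcal W$ and $TU=I$. For unit vectors $b_i\in\mathbb C^2$, the channels $h_i=T^Hb_i$ give

$$v_{\rm SDR}\ge1,\qquad v_{\rm BF}=\max_{z\in T\mathcal B}\min_i|b_i^Hz|^2. \tag{2}$$

We represent a unit vector $s\in\mathbb C^2$ by the point

$$n(s)=\big(2\,\mathrm{Re}\,\bar s_1s_2,\ 2\,\mathrm{Im}\,\bar s_1s_2,\ |s_1|^2-|s_2|^2\big)\in S^2.$$

Unitary maps of $\mathbb C^2$ induce all rotations of $S^2$, and

$$|s^Hs'|^2=\tfrac12\big(1+n(s)\cdot n(s')\big). \tag{3}$$

## 3. APPROXIMATION ACCURACY ANALYSIS

Throughout, $N\ge2$ and $\kappa=3\sqrt3/(4\pi)=0.4134\ldots$

**Theorem 1.** *Consider any interference-limited system.*

*(a) If $N\ge3$, then $\Gamma_2\ge8-4\sqrt3=1.0717\ldots$*

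*(b) If $N=2$, then $\Gamma_2=1$ if and only if $\mathcal B=\{w:|g_1^Hw|\le1,\ |g_2^Hw|\le1\}$ for two linearly independent vectors $g_1,g_2$.*

**Theorem 2.** *(a) For every $\mathcal G$ and $P$, we have $\liminf_{M\to\infty}\Gamma_M/M\ge\kappa$.*

*(b) For every interference-limited system,*

$$\liminf_{M\to\infty}\frac{\Gamma_M}{M}\ \ge\ \begin{cases}\kappa/\ln2,&N=2,\\[2pt] \kappa/\ln\big(1+\sqrt{1+1/N}\big),&N\ge3.\end{cases}$$

*(c) For the systems with $\Gamma_2=1$ in Theorem 1(b), $\Gamma_M/M\to\kappa/\ln2$.*

**Theorem 3.** *For every $\mathcal G$ and $P$, we have $\Gamma_M\le M$. Moreover, there is a $c_N>0$, depending only on $N$, such that $\Gamma_M\le(1-c_N)M$ for all $M>N$.*

Thus the shape, dimension and number of the uncertainty sets affect the worst-case gap only through a bounded factor as $M\to\infty$. The bound $\Gamma_M\le M$ is a direct consequence of [7], and we claim no novelty for it. The new part of Theorem 3 is the strict improvement.

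### 3.1. Proof of Theorem 1

Call $(U,\nu)$ a *contact pair* if $U\in\mathbb C^{N\times2}$, $UU^H\in\mathcal W$, and $\nu$ is a probability measure on $\mathcal G$ such that

$$\mathbb E[\gamma\gamma^H]=I/2,\qquad\text{where }\gamma=U^Hg,\ \ g\sim\nu .$$

Since $\|\gamma\|\le1$, taking traces shows that $\|\gamma\|=1$ almost surely. Also $\mathbb E\,n(\gamma)=0$. The matrix $S=\mathbb E[n(\gamma)n(\gamma)^T]$ has trace one. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\lambda_3$.

Multiplying $U$ on the right by a unitary matrix, we may assume that the third coordinate axis is an eigenvector for $\lambda_3$. Put $T=2\,\mathbb E[\gamma g^H]$, so that $TU=I$, and apply (2) with $b_1,b_2$ the standard basis.

Let $w\in\mathcal B$ and $z=Tw$. Choose $s$ with $|s_1|=|s_2|=1/\sqrt2$ and with the phases of $z$. Since $|g^Hw|\le1$, (3) gives

$$\min\{|z_1|,|z_2|\}\le\frac{s^Hz}{\sqrt2}\le\sqrt2\,\mathbb E|s^H\gamma|=\mathbb E\sqrt{1+x},\qquad x=n(s)\cdot n(\gamma). \tag{4}$$

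Here $|x|\le1$ and $\mathbb Ex=0$. Since $n(s)$ lies on the equator, $\mathbb Ex^2\ge\lambda_2$. We therefore need a contact pair whose *second* eigenvalue is large.

**Lemma 1.** *Every interference-limited system with $N\ge3$ has a contact pair with $\lambda_1=\lambda_2$, and hence $\lambda_2\ge1/3$.*

*Part (a).* Use the pair from Lemma 1. Let $q$ be the quadratic that matches $f(x)=\sqrt{1+x}$ at $x=1$, and matches $f$ and $f'$ at $x=-1/3$. For $-1<x\le1$, the interpolation remainder is

$$f(x)-q(x)=\tfrac16f'''(\xi)\,(x+\tfrac13)^2(x-1)\le0 .$$

The inequality extends to $x=-1$ by continuity. The leading coefficient of $q$ is negative because $f''<0$. The law with masses $3/4$ at $-1/3$ and $1/4$ at $1$ has mean zero and second moment $1/3$. Therefore

$$\mathbb Ef(x)\le\mathbb Eq(x)\le\tfrac34f(-\tfrac13)+\tfrac14f(1)=\frac{\sqrt6+\sqrt2}{4}.$$

By (2) and (4), $v_{\rm BF}\le(2+\sqrt3)/4$ and $v_{\rm SDR}\ge1$. This proves (a).

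*Part (b), necessity.* Suppose that $N=2$ and $\Gamma_2=1$. By (1), $U=I$ and the masses $c_l/2$ form a contact pair. If $\lambda_2>0$, strict concavity makes (4) less than one for the optimal $w$, which is impossible. Hence $n(\gamma)$ takes just two antipodal values, so $\mathcal G$ contains an orthonormal basis. In this basis, $I\in\mathcal W$ and $\mathcal B$ lies in the bidisc $\{|w_1|,|w_2|\le1\}$.

Fix $\theta$, let $0<\phi<\pi/2$, and take $h_\pm=(1,e^{\mathrm i(\theta\pm\phi)})^T$. Then $v_{\rm SDR}\ge2$, so some $w\in\mathcal B$ has $|h_\pm^Hw|^2\ge2$ for both signs. With $\omega=\bar w_1w_2e^{-\mathrm i\theta}$, this reads

$$\cos\phi\ \mathrm{Re}\,\omega-\sin\phi\,|\mathrm{Im}\,\omega|\ \ge\ 1-\|w\|^2/2\ \ge\ 0 .$$

In particular, $\mathrm{Re}\,\omega\ge0$. As $\phi\uparrow\pi/2$, any limit point $w$ has $\|w\|^2=2$ and $\mathrm{Im}\,\omega=0$, and hence $\omega=1$. Thus $(1,e^{\mathrm i\theta})^T\in\mathcal B$ for every $\theta$. Since $\mathcal B$ is circled and convex, it is the whole bidisc.

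*Part (b), sufficiency.* Choose coordinates in which $\mathcal B$ is the bidisc. Every $W\in\mathcal W$ satisfies

$$W\preceq W_\omega=\begin{bmatrix}1&\omega\\ \bar\omega&1\end{bmatrix}\in\mathcal W,\qquad\omega=W_{12},\quad|\omega|\le1. \tag{5}$$

The two SNRs are real affine functions of $\omega\in\mathbb R^2$, so there is a ray from $\omega$ along which neither decreases. Following it to $|\omega|=1$ gives a feasible rank-one matrix. ∎

### 3.2. Proof of Lemma 1

We attach a smoothed contact pair to every plane, and show that its top eigenvalue cannot always be simple. The smoothing is Lewis's $L_p$ version of the John position [8]. Finding special sections of convex bodies through bundle obstructions is a known method; see, e.g., [9].

Let $\mu$ be a probability measure with support $\mathcal G$. For an integer $p\ge2$, define

$$\varphi_p(W)=\Big(\int(g^HWg)^p\,d\mu(g)\Big)^{1/p}.$$

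This function is convex and homogeneous on positive semidefinite matrices, and is positive for $W\ne0$.

Fix a subspace $\mathbb C^3\subseteq\mathbb C^N$. For each two-dimensional subspace $E\subset\mathbb C^3$, maximize $\log\det(W|_E)$ over $W\succeq0$ with range in $E$ and $\varphi_p(W)\le1$. The maximizer $W_E$ is unique by strict concavity, and so depends continuously on $E$.

Write $W_E=UU^H$ and $\gamma=U^Hg$. The constraint is active, and the Lagrange condition for the variations $U(I+X)U^H$ is

$$\int\|\gamma\|^{2p-2}\gamma\gamma^H\,d\mu=I/2 .$$

Thus $d\nu=\|\gamma\|^{2p}d\mu$ is a probability measure under which $\hat\gamma=\gamma/\|\gamma\|$ has second moment $I/2$. Put $S_E=\mathbb E_\nu[n(\hat\gamma)n(\hat\gamma)^T]$.

Suppose that the top eigenvalue of $S_E$ is simple for every $E$. Its two unit eigenvectors are $n(s_+)$ and $n(s_-)$ for an orthonormal pair $s_\pm$. Then

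$$E=\mathbb C\,Us_+\oplus\mathbb C\,Us_- .$$

This unordered pair of lines does not depend on the factorization of $W_E$, and it is continuous in $E$. The planes $E$ form a copy of $\mathbb{CP}^2$, which is simply connected, so the pair can be ordered continuously. Hence the bundle with fibers $E$ is a sum of two line bundles.

The first Chern class $y$ of the line bundle $E^\perp$ generates $H^*(\mathbb{CP}^2;\mathbb Z)=\mathbb Z[y]/(y^3)$. Since $E\oplus E^\perp$ is trivial, Whitney's formula gives integers $a,b$ with

$$(1+ay)(1+by)(1+y)=1 .$$

This forces $a+b=-1$ and $ab=1$, which is impossible. So for every $p$ some plane has a multiple top eigenvalue. Let $(U_p,\nu_p)$ belong to that plane.

The functions $\varphi_p$ increase with $p$, so the $U_p$ are bounded. Along a subsequence, $U_p\to U$ and $\nu_p\to\nu$ weakly. Then $\varphi_k(UU^H)\le1$ for every $k$. Letting $k\to\infty$ gives $UU^H\in\mathcal W$.

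For every $\epsilon\in(0,1)$,

$$\nu_p\big(\|U_p^Hg\|\le1-\epsilon\big)\le(1-\epsilon)^{2p}\to0 .$$

Hence $\|U^Hg\|=1$ almost surely under $\nu$, and the second moments of $\hat\gamma$ and $n(\hat\gamma)$ pass to the limit. So $(U,\nu)$ is a contact pair with $\lambda_1=\lambda_2$. ∎

### 3.3. Proof of Theorem 2

Let $Q\subset\mathbb C^2$ be a circled convex body with radial function $r(s)=\max\{t:ts\in Q\}$. Define

$$A(Q)=\mathbb E\,r(s)^2,\qquad\tau_M(Q)=\min_{\|b_1\|=\dots=\|b_M\|=1}\ \max_{z\in Q}\ \min_i|b_i^Hz|^2,$$

where $s$ is a uniformly random unit vector.

**Lemma 2.** *As $M\to\infty$, $M\tau_M(Q)\to A(Q)/(2\kappa)$.*

*Proof:* We use Kershner's covering theorem [10] in its Riemannian form [11]. On a compact surface with a continuous Riemannian metric and area $V$, the least radius $R_M$ for which $M$ discs cover the surface satisfies $M\pi R_M^2\to\frac{2\pi}{3\sqrt3}V$.

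By (3), $|b^Hs|=\sin(\alpha/2)$, where $\alpha$ is the angle between $n(s)$ and $-n(b)$. Multiply the length element of $S^2$ by $r/2$. The new area is $\pi A(Q)$. As $\alpha\to0$, the ratio of $r(s)|b^Hs|$ to the new distance between these two points tends uniformly to one. Hence $\tau_M(Q)/R_M^2\to1$. ∎

By (2) and Lemma 2, every admissible pair $(U,T)$ gives

$$\liminf_{M\to\infty}\Gamma_M/M\ge2\kappa/A(T\mathcal B). \tag{6}$$

*Part (a).* Take any $T$ of rank two, and let $W$ maximize $\det(TWT^H)$ over $\mathcal W$. Normalize $T$ so that $TWT^H=I$, and put $U=WT^H$. Then $TU=I$ and $UU^H\preceq W$. Optimality of $W$ in the direction $ww^H-W$ gives $\|Tw\|^2\le2$ for all $w\in\mathcal B$. Thus $A(T\mathcal B)\le2$.

*Part (b), $N=2$.* Use the coordinates of (1), with $U=T=I$. We follow the Gaussian comparison of Schechtman and Schmuckenschläger [12]. The geometric Brascamp–Lieb inequality [13] states the following. If orthogonal projections satisfy $\sum_lc_l\Pi_l=I$ with $c_l>0$, and $\xi$ is a standard Gaussian vector, then for Borel sets $F_l$,

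$$\Pr(\Pi_l\xi\in F_l\ \ \forall l)\le\prod_l\Pr(\Pi_l\xi\in F_l)^{c_l}.$$

Apply it in $\mathbb C^2=\mathbb R^4$, with $\xi\sim\mathcal{CN}(0,I)$. For $Y=\max_l|g_l^H\xi|^2$, we get $\Pr(Y\le t)\le(1-e^{-t})^2$.

Now $r(\xi/\|\xi\|)^2\le\|\xi\|^2/Y$. The direction and length of $\xi$ are independent, and $\mathbb E\|\xi\|^{-2}=1$. Therefore

$$A(\mathcal B)\le\mathbb E[1/Y]\le\int_0^\infty\frac{(1-e^{-t})^2}{t^2}\,dt=2\ln2 .$$

*Part (b), $N\ge3$.* As in the Dvoretzky–Rogers lemma [14], we select two nearly orthogonal vectors from (1). Let $\rho=\min_{k\ne l}|g_k^Hg_l|$, and let $\sigma=\sum_lc_l^2\ge N^2/L\ge1$. Squaring (1) and taking traces gives

$$N\ge\sigma+\rho^2(N^2-\sigma)\ge1+\rho^2(N^2-1).$$

So $\rho^2\le1/(N+1)$.

Let the columns of $U$ be a suitable orthonormal basis of the plane spanned by a minimizing pair, and put $T=U^H$. Then $UU^H\preceq I$, and

$$T\mathcal B\subseteq D_\rho=\{z:|z_1|\le1,\ |\rho z_1+dz_2|\le1\},\qquad d=\sqrt{1-\rho^2}.$$

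To compute $A(D_\rho)$, write directions as $(1,\zeta)$. The uniform measure has density $\pi^{-1}(1+|\zeta|^2)^{-2}$. The first constraint determines $r$ on the disc $|\rho+d\zeta|\le1$, where $r^2=1+|\zeta|^2$. By symmetry, this disc contributes half of $A(D_\rho)$.

The line through $0$ at angle $\theta$ meets the boundary of this disc at distances $R_+$ and $R_-$. They satisfy $R_+R_-=1$ and $|R_+-R_-|=2(\rho/d)|\cos\theta|$. Hence

$$\begin{aligned}A(D_\rho)&=\frac1\pi\int_0^\pi\ln\big[(1+R_+^2)(1+R_-^2)\big]\,d\theta\\&=\frac1\pi\int_0^\pi\ln\Big(4+\frac{4\rho^2}{d^2}\cos^2\theta\Big)\,d\theta=2\ln\Big(1+\frac1d\Big).\end{aligned} \tag{7}$$

Since $1/d\le\sqrt{1+1/N}$, (6) proves (b).

*Part (c).* By (5), the SDR has an optimal solution $W_\omega$. If $|\omega|=1$, there is no gap. Otherwise, factor $W_\omega=UU^H$ so that $U^{-1}\mathcal B=D_{|\omega|}$. Since $\|U^Hh_i\|^2\ge v_{\rm SDR}$, we have $v_{\rm BF}\ge\tau_M(D_{|\omega|})\,v_{\rm SDR}$.

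Consider any sequence with $M\to\infty$ and $\rho_M\to\rho\in[0,1]$. For fixed $R$ and $\epsilon>0$, the set $D_{\rho_M}$ eventually contains $(1-\epsilon)(D_\rho\cap\{\|z\|\le R\})$. Apply Lemma 2, and then let $\epsilon\to0$ and $R\to\infty$. By (7), with $A(D_1)=\infty$,

$$\liminf M\tau_M(D_{\rho_M})\ge A(D_\rho)/(2\kappa)\ge(\ln2)/\kappa .$$

Thus $\limsup\Gamma_M/M\le\kappa/\ln2$, which matches (b). ∎

### 3.4. Proof of Theorem 3

For unit vectors $b_1,\dots,b_M\in\mathbb C^N$, let

$$\Lambda=\min\{\|x\|^2:\ |b_i^Hx|\ge1\ \ \forall i\}.$$

Given an optimal $W$, take $b_i=W^{1/2}h_i/\|W^{1/2}h_i\|$ and a minimizer $x$. The vector $w=W^{1/2}x/\|x\|$ satisfies $ww^H\preceq W$, so it is feasible. It also satisfies $|h_i^Hw|^2\ge h_i^HWh_i/\Lambda$. It therefore suffices to bound $\Lambda$.

Ball's theorem [7] states that $\Lambda\le M$. We follow Ortega-Moreno's proof [15], which maximizes the product of the linear forms, and add an analysis of near-equality.

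**Lemma 3.** *Let $f$ be entire, with $f(0)=1$ and $|f(\zeta)|\le e^{|\zeta|^2/2}$. If $f(-d)=0$ for some $0<d\le1$, then $d=1$ and $f(\zeta)=(1+\zeta)e^{-\zeta}$.*

*Proof:* The function $k(\zeta)=f(\zeta-d)\,e^{d\zeta-d^2/2}/\zeta$ is entire, and $|k(\zeta)|\le e^{|\zeta|^2/2}/|\zeta|$. By the maximum principle, $|k|\le e^{1/2}$ on the unit disc. Since $k(d)=e^{d^2/2}/d$, we get $d=1$.

By the three-circles theorem, $\psi(t)=\ln\max_{|\zeta|=e^t}|k(\zeta)|$ is convex and nondecreasing. It is bounded above by $e^{2t}/2-t$, with equality at $t=0$, where this bound has derivative zero. Hence $\psi$ is constant for $t\le0$. So $k\equiv e^{1/2}$, which gives the stated form of $f$. ∎

Let $u$ maximize $e^{-\|x\|^2}\prod_i|b_i^Hx|^2$. Scaling shows that $\|u\|^2=M$. Adjust the phases of the $b_i$ so that $d_i=b_i^Hu>0$. For a unit vector $v$, put

$$f_v(\zeta)=e^{-\zeta u^Hv}\prod_j\big(1+\zeta\,b_j^Hv/d_j\big).$$

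Maximality of $u$ gives $|f_v(\zeta)|\le e^{|\zeta|^2/2}$. Lemma 3 with $v=b_i$ gives $d_i\ge1$, so $\Lambda\le M$. It also shows that if $d_i=1$, then $b_i$ is orthogonal to all other $b_j$.

If $\Lambda=M$, then some $d_i$ equals one. Removing that $b_i$ lowers $\Lambda$ by exactly one. By induction, all the $b_i$ are orthonormal, and so $M\le N$. Since $\Lambda$ is continuous in the $b_i$, its maximum is strictly less than $M$ for each $M>N$.

It remains to exclude a sequence of configurations with $N$ fixed, $M\to\infty$ and $\Lambda/M\to1$. For such a sequence and every fixed $z\in\mathbb C^N$,

$$\min_i|b_i^H(u+z)|^2\le\|u+z\|^2/\Lambda\to1. \tag{8}$$

Call $i$ *near* if $d_i\le2$. For a unit vector $v$, each near index with $|b_i^Hv|\ge1/2$ gives a zero of $f_v$ in $|\zeta|\le4$. Jensen's formula on $|\zeta|=8$ allows at most $32/\ln2$ such zeros, counted with multiplicity. Letting $v$ range over a finite $1/2$-net of the unit sphere bounds the number of near indices in terms of $N$ alone.

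Pass to a subsequence along which the near indices are the same, with $b_i\to b_i^*$ and $d_i\to d_i^*\in[1,2]$. Suppose that $d_i^*=1$. By Montel's theorem and Lemma 3, $f_{b_i}$ converges locally uniformly to $(1+\zeta)e^{-\zeta}$, which has one simple zero. If another near index $j$ had $(b_j^*)^Hb_i^*\ne0$, then $f_{b_i}$ would have a second bounded zero, contrary to Hurwitz's theorem. So $b_i^*$ is orthogonal to every other near $b_j^*$.

Now put

$$z=\frac1{2N}\sum_{i:\,d_i^*=1}b_i^* .$$

The sum has at most $N$ terms, so $\|z\|\le1/2$. For a near index, $b_i^H(u+z)$ tends to $1+1/(2N)$ if $d_i^*=1$, and to $d_i^*>1$ otherwise. For every other index, $|b_i^H(u+z)|\ge3/2$. This contradicts (8). ∎

## 4. NUMERICAL EXAMPLES

The table evaluates Theorem 2(b), rounding down. Each entry holds for every interference-limited system with the given number of antennas. No simulation is involved.

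| $N$ | 2 | 3 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| lower bound on $\liminf\Gamma_M/M$ | 0.596 | 0.538 | 0.550 | 0.571 | 0.596 |

For comparison, take the model of [1] with one PU, estimate $a$, error radius $\delta>0$ and tolerance $\eta$. Every feasible beamformer has $\|w\|^2\le\eta/\delta^2$. If $\Pi$ projects onto a $k$-dimensional subspace orthogonal to $a$, then $(\eta/\delta^2)\Pi\in\mathcal W$ whenever $P\ge k\eta/\delta^2$. Two choices of $k$, when they are available, are of interest.

- With $k=M$, orthonormal users in this subspace give $\Gamma_M=M$. Taking $a=0$ shows that the condition $M>N$ in Theorem 3 is necessary.
- With $k=2$, (6) applies with $A(T\mathcal B)=1$. It gives $\liminf\Gamma_M/M\ge2\kappa=0.826\ldots$

For $N=2$, the reduction in Section 3.4 and Lemma 2 for the unit ball give $\limsup\Gamma_M/M\le2\kappa$ for every system. Among interference-limited two-antenna systems, two perfectly known channels are therefore asymptotically best, with slope $\kappa/\ln2$. A centered ball is asymptotically worst, with slope $2\kappa$.

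## 5. CONCLUSIONS

No choice of uncertainty sets removes the linear worst-case loss of the SDR in robust multicast beamforming with at least two antennas. In interference-limited systems, two users already cause a loss, except when two antennas face two perfectly known channels.

Three questions about the constants remain open. We do not know the best constant in Theorem 1(a), or whether the bound $\kappa/\ln2$ holds for every $N\ge3$. Also, our proof of Theorem 3 gives no explicit $c_N$, and it is open whether $2\kappa$ is the worst slope for every fixed $N$.
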